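\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\bt}{\mathbf t}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\BD}{\mathcal{BD}}
\numberwithin{equation}{section}

\begin{document}

\title{Attainable accuracy in the solution of Said-Ball-Vandermonde linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Said-Ball-Vandermonde linear systems of order $n+1$, with increasing nodes in $(0,1)$, are studied in the standard model of rounded arithmetic. An $O(n^2)$ algorithm which applies the bidiagonal decomposition to the differences of the data is presented, together with a lower bound for the worst-case rounding error of every algorithm which is correct in exact arithmetic. For all nodes and all right-hand sides (scaled so that their nonzero entries have modulus at least one), the normwise error of the new algorithm is shown to be optimal to first order in the unit roundoff $u$, up to a factor $O(n^{5/2})$ and an additive relative error $O(n^{7/2}u)$. The solver of Marco and Mart\'{\i}nez can be worse by an unbounded factor. With the best nodes and the best algorithm in this model, the precision needed to handle every right-hand side is $n\log_2\rho+O(\log n)$ bits, where $\rho=2.1652\ldots$ is an explicit algebraic number.
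\end{abstract}

\section{Introduction}

Many computations with a nonsingular totally nonnegative matrix $A$ can be carried out to high relative accuracy once its bidiagonal decomposition $\BD(A)$ is known \cite{KOEV05,KOEV07,DDHK}. Marco and Mart\'{\i}nez \cite{MM} obtained $\BD(A)$ accurately, in $O(n^2)$ operations, for the collocation matrices of the Said-Ball basis, which they called Said-Ball-Vandermonde (SB--Vandermonde) matrices. They applied it to eigenvalues and to linear systems. The Gram matrices of the same basis have since been treated in \cite{MPR}.

The two applications in \cite{MM} come with different guarantees. All the eigenvalues are accurate, but the accuracy of the solution of $Ax=b$ depends on $b$. The usual analysis of solvers of this type, which goes back to Higham \cite{HIG87}, bounds the error by a multiple of $u|A^{-1}||b|$, where $u$ is the unit roundoff. This gives high relative accuracy when the entries of $b$ alternate in sign. For samples of a smooth positive function, however, the bound involves the full condition number of $A$. Since the nodes and the data are regarded as exact, the size of the condition number does not show that such a loss is necessary.

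In this work we determine how much of the loss is necessary. We use the standard model of rounded arithmetic, and we call \emph{solver} any algorithm in that model, whatever its cost, which is correct in the absence of rounding errors. The unknown $x$ can be written as $x=b+W\Delta b$, where $\Delta b$ is the vector of first differences of $b$. Let $\Gamma=\|\,|W||\Delta b|\,\|_\infty$. For increasing nodes in $(0,1)$ we prove the following.

\begin{itemize}
\item[-] There is an $O(n^2)$ solver whose error is at most $u\|x\|_\infty+O(n^2u)\,\Gamma$ when $n^2u\le1$ (Theorem 4.1).

\item[-] For every solver, all nodes and every $b$ whose nonzero entries have modulus at least one, some rounding errors produce an error of at least
$$
u\Big(\frac{\Gamma}{228\sqrt n}-\frac{n+1}{4}\|x\|_\infty\Big)-O(u^2)
$$
(Theorem 5.2). So the new solver is optimal on each such system, up to polynomial factors and an error of size $n^{O(1)}u\|x\|_\infty$.

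\item[-] For fixed $n$, the solver of \cite{MM} loses accuracy as soon as two nodes approach each other. The new solver loses it only when three nodes do, and then so does every solver (Theorem 5.4).

\item[-] With the best nodes and the best solver, the relative error for the worst right-hand side is $u\rho^n$ up to polynomial factors, as long as $u\rho^n\le1$. Here $\rho=2.1652\ldots$ The same number is the exponential growth rate of the least condition number $\kappa_\infty$ of an SB--Vandermonde matrix (Theorem 5.5).
\end{itemize}

The main step is Theorem 3.4. The errors of the new algorithm are bounded by the effect of perturbing the \emph{differences of the data}. The errors which no algorithm can avoid act as perturbations of the \emph{gaps between the nodes}. We show that the second effect controls the first one for every right-hand side. The powers of $n$ in our estimates are not claimed to be sharp.

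The closest lower bounds we know are those of Demmel, Dumitriu and Holtz \cite{DDH} (see also \cite{DDHK}). They show that certain polynomials cannot be evaluated to high relative accuracy, because the only cancellations on which an algorithm can rely come from the relations $x_i=0$ and $x_i=\pm x_j$. Our Lemma 5.1 is a quantitative form of their idea. Relative gaps between nodes also occur in the perturbation theory of \cite{KOEV05}.

Starting from the differences of the data is as old as Newton's interpolation formula, and it is done in the algorithms of Bj\"orck and Pereyra \cite{BP} and of Ainsworth and S\'anchez \cite{AS}. We know of no optimality theorem for those algorithms. The use of known row sums to avoid subtractions comes from \cite{GTH}, and the auxiliary vectors in our algorithm are the scalings which make the bidiagonal factors stochastic (see \cite{GP96}). As for conditioning, Delgado and Pe\~na \cite{DP09,DP19} proved that the Bernstein basis gives the smallest $\kappa_\infty$ among the normalized totally positive bases of polynomials. Together with \cite{LYCHE}, this gives a lower bound of order $2^n$ for SB--Vandermonde matrices, which we replace by the sharp rate $\rho^n$.

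Section 2 fixes the notation and the model of arithmetic. The two sensitivities are compared in Section 3, and the algorithm is given in Section 4. Section 5 contains the lower bounds, and Section 6 an example.

\section{Basic results on SB--Vandermonde matrices and rounded arithmetic}

Throughout the paper $n\ge2$, $\nu=\lfloor n/2\rfloor$, and $\Pi_n$ is the space of real polynomials of degree at most $n$. The \emph{Said-Ball basis} of $\Pi_n$ consists of
$$
s_k(t)=\binom{\nu+k}{k}t^k(1-t)^{\nu+1},\qquad s_{n-k}(t)=s_k(1-t)\qquad(0\le k<n/2)
$$
and, for even $n$, of $s_\nu(t)=\binom n\nu t^\nu(1-t)^\nu$. Its elements add up to $1$ (see \cite{DP06}).

A \emph{node vector} is a vector $\bt$ with $0<t_1<\dots<t_{n+1}<1$, and its SB--Vandermonde matrix is $A=(s_{j-1}(t_i))_{1\le i,j\le n+1}$. Thus $A\one=\one$, where $\one=(1,\dots,1)^T$. We always write $x=A^{-1}b$, and we denote by $p=\sum_k x_{k+1}s_k$ the polynomial with $p(t_i)=b_i$.

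The symbol $\|\cdot\|$ stands for the $\infty$-norm, so that $\kappa_\infty(A)=\|A^{-1}\|$. For $q\in\Pi_n$, $\|q\|_S$ is the largest modulus of its Said-Ball coefficients. Absolute values of vectors and matrices, and inequalities between them, are understood entrywise. We put $\Delta v_l=v_{l+1}-v_l$ for $1\le l\le n$.

\medskip
\noindent{\bf Theorem 2.1} (\cite{MM}, Theorem 3.2 and Section 4). {\it We have
\begin{equation}\label{fact}
A^{-1}=G_1\cdots G_nD^{-1}F_n\cdots F_1,\qquad D=\operatorname{diag}(p_{1,1},\dots,p_{n+1,n+1}),
\end{equation}
where
$$
(F_ky)_{i+1}=y_{i+1}-m_{i+1,k}\,y_i,\qquad (G_ky)_i=y_i-\widetilde m_{i+1,k}\,y_{i+1}\qquad(k\le i\le n),
$$
and $F_k$, $G_k$ leave the other entries of $y$ unchanged. The numbers $m_{i,k}$, $\widetilde m_{i,k}$ and $p_{i,i}$, which form $\BD(A)$, are positive. They can all be computed in $O(n^2)$ operations, each one as a quotient of products of $O(n)$ factors which are integers or have the form $t_i$, $1-t_i$ or $t_i-t_j$.}

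\medskip
In particular, $A^{-1}$ has a checkerboard sign pattern. The solver of \cite{MM}, which we denote by $\mathrm{MM}$, computes $\BD(A)$ and applies the factors in \eqref{fact} to $b$ from right to left.

Our model of arithmetic is that of \cite{DDH}, with division, square roots and constants added. An algorithm receives $\bt$ and $b$ exactly. Integer constants, changes of sign and comparisons are exact, and branching is allowed. The result of each operation $+,-,\times,/,\sqrt{\ }$, and each noninteger constant, is multiplied by a factor $1+\delta$, where $\delta$ is arbitrary subject to $|\delta|\le u$. We assume $u\le1/3$.

An algorithm $\mathcal A$ is a \emph{solver} if, when all the $\delta$ vanish, it stops and returns $x$ for every node vector and every $b$. We denote by
$$
\err_{\mathcal A}(\bt,b)=\sup\|\widehat x-x\|
$$
the worst error of its output $\widehat x$ over all admissible rounding errors. A breakdown counts as an infinite error.

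Gaussian elimination with pivoting, the $QR$ method and iterative refinement in fixed precision are all solvers. The model does not include fused operations, or techniques which use the binary representation of numbers to simulate a higher precision, and our lower bounds do not apply to them.

The constants in the terms $O(u^2)$ below may depend on $\bt$ and $b$, but not on the solver.

\section{Differences of the data and gaps between the nodes}

{\bf Proposition 3.1.} {\it There is a unique $(n+1)\times n$ matrix $W$ such that $A^{-1}b=b+W\Delta b$ for all $b$. It satisfies $(-1)^{i+l+1}W_{i,l}\ge0$.}

\medskip
\noindent{\bf Proof.} Apply the factors in \eqref{fact}, from right to left, to both $b$ and $\one$. Call the current vectors $y$ and $r$, and put $c_i=y_i-r_ib_i$ and $d=\Delta b$. At the beginning $c=0$. At the end $r=A^{-1}\one=\one$, and so $c=x-b$. All the vectors $r$ are positive, because the last one is positive and the factors have nonnegative inverses.

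The factor $D^{-1}$ divides $c_i$ by $p_{i,i}$. Substitution shows that $F_k$ and $G_k$ act, for $k\le i\le n$, by
\begin{align}
c_{i+1}&\leftarrow c_{i+1}-m_{i+1,k}\,c_i+\alpha_{i,k}\,d_i,&\alpha_{i,k}&=m_{i+1,k}\,r_i,\label{recF}\\
c_i&\leftarrow c_i-\widetilde m_{i+1,k}\,c_{i+1}-\beta_{i,k}\,d_i,&\beta_{i,k}&=\widetilde m_{i+1,k}\,r_{i+1},\label{recG}
\end{align}
respectively. On the right-hand sides, $c$ and $r$ have the values they had before the factor was applied.

Hence the final $c$ has the form $Wd$, and $W$ is unique because $\Delta$ is onto. The number $d_l$ enters position $l+1$ with a positive coefficient and position $l$ with a negative one, and each move to a neighbouring position changes the sign. Therefore, when the recurrences are expanded, every term contributing to $W_{i,l}$ has the sign $(-1)^{i+l+1}$. $\Box$

\medskip
We say that a vector $g$ is a \emph{zigzag} if $(-1)^{l+1}\Delta g_l\ge0$ for all $l$. In this case Proposition 3.1 shows that $y=A^{-1}g$ satisfies $y_i=g_i+(-1)^i(|W||\Delta g|)_i$, and consequently
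\begin{equation}\label{zig}
|\Delta y_k|=|\Delta g_k|+(|W||\Delta g|)_k+(|W||\Delta g|)_{k+1}.
\end{equation}
The zigzag $g_i=(-1)^i|b_i|$ has $|\Delta g|\ge|\Delta b|$ and $|y|=|b|+|W||\Delta g|$. It follows that
\begin{equation}\label{classical}
|W||\Delta b|\le|A^{-1}||b|.
\end{equation}

Let $\mathcal L$ be the set of $1$-Lipschitz functions $\psi$ on $[0,1]$ with $\psi(0)=\psi(1)=0$. The two quantities we want to compare are
$$
\Gamma(\bt,b)=\big\|\,|W||\Delta b|\,\big\|,\qquad
K(\bt,b)=\max_{\psi\in\mathcal L}\Big\|A^{-1}\big(p'(t_i)\psi(t_i)\big)_{1\le i\le n+1}\Big\|.
$$
The first measures the sensitivity of $x-b$ to relative changes in the differences of the data. The second measures the sensitivity of $x$ to relative changes in the gaps between the points $0,t_1,\dots,t_{n+1},1$.

We begin with the corresponding comparison for a single divided difference, where the constant is absolute.

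\medskip
\noindent{\bf Lemma 3.2.} {\it Let $N\ge1$, $\tau_0<\dots<\tau_N$, $\Omega(t)=\prod_j(t-\tau_j)$ and $U_l=\sum_{j>l}1/\Omega'(\tau_j)$, so that
\begin{equation}\label{dd}
[\tau_0,\dots,\tau_N]f=\sum_{l=0}^{N-1}U_l\,\big(f(\tau_{l+1})-f(\tau_l)\big).
\end{equation}
For every $q\in\Pi_N$ there is a $1$-Lipschitz function $\phi:\mathbb R\to\mathbb R$ such that}
$$
\sum_{l=0}^{N-1}|U_l|\,|q(\tau_{l+1})-q(\tau_l)|\le\pi\,[\tau_0,\dots,\tau_N](q'\phi).
$$

\noindent{\bf Proof.} Formula \eqref{dd} follows from $[\tau_0,\dots,\tau_N]f=\sum_jf(\tau_j)/\Omega'(\tau_j)$ by summation by parts. For $0\le k<N$ put
$$
h_k=\tau_{k+1}-\tau_k,\qquad V_k=\sum_{j>k}\frac{q'(\tau_j)}{\Omega'(\tau_j)},\qquad R_k(t)=\frac{\Omega(t)}{(t-\tau_k)(t-\tau_{k+1})}.
$$
Since $q'\in\Pi_{N-1}$, we have $\sum_jq'(\tau_j)/\Omega'(\tau_j)=0$. Let $\phi$ be continuous, with slope $\operatorname{sign}V_k$ on $[\tau_k,\tau_{k+1}]$ and slope $0$ outside $[\tau_0,\tau_N]$. Summation by parts gives
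$$
[\tau_0,\dots,\tau_N](q'\phi)=\sum_k|V_k|h_k.
$$
Summation by parts in the partial fraction expansion of $q'/\Omega$ gives $q'=\sum_kV_kh_kR_k$. Hence
$$
U_l\big(q(\tau_{l+1})-q(\tau_l)\big)=\sum_kM_{l,k}V_kh_k,\qquad M_{l,k}=U_l\int_{\tau_l}^{\tau_{l+1}}R_k(t)\,dt,
$$
and it is enough to prove that $\sum_l|M_{l,k}|\le\pi$ for each $k$.

First we find the signs of the $M_{l,k}$. By \eqref{dd}, $U_l$ is the coefficient of $t^N$ in the polynomial $H\in\Pi_N$ which equals $0$ at $\tau_0,\dots,\tau_l$ and $1$ at the other points. By Rolle's theorem, $H'$ has a zero in each of the $N-1$ intervals $(\tau_j,\tau_{j+1})$ with $j\ne l$. These are all its zeros, and $H'$ is positive on $(\tau_l,\tau_{l+1})$. So $U_l$ has the sign $(-1)^{N-1-l}$, which is opposite to the sign of $\Omega$ on that interval. It follows that $M_{k,k}>0$ and that $M_{l,k}<0$ for $l\neq k$.

Formula \eqref{dd}, applied to a primitive of the monic polynomial $R_k$, gives $\sum_lM_{l,k}=1/N$. Therefore
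$$
\sum_l|M_{l,k}|=2M_{k,k}-1/N.
$$

It remains to bound $M_{k,k}$. Let $t\in(\tau_k,\tau_{k+1})$, $a_1=t-\tau_k$ and $a_2=\tau_{k+1}-t$. The zeros of $R_k$ are real, so for real $v$
$$
|\Omega(t+\mathrm iv)|\ge|R_k(t)|\sqrt{(a_1^2+v^2)(a_2^2+v^2)}\ge|R_k(t)|\,(a_1a_2+v^2).
$$
The number $U_k$ is the sum of the residues of $1/\Omega$ in the half-plane $\operatorname{Re}z>t$, and $\deg\Omega\ge2$. Thus
$$
|U_k|\,|R_k(t)|\le\frac1{2\pi}\int_{-\infty}^{\infty}\frac{dv}{a_1a_2+v^2}=\frac1{2\sqrt{(t-\tau_k)(\tau_{k+1}-t)}}.
$$
Integration over $(\tau_k,\tau_{k+1})$ gives $M_{k,k}\le\pi/2$. $\Box$

\medskip
The next lemma relates the Said-Ball coefficients of a polynomial to its values to the left of $[0,1]$. Let
$$
\chi(\sigma)=\Big(\frac{1-\sigma}{1+\sigma}\Big)^{\nu+1},\qquad 0\le\sigma\le\tfrac12.
$$

\noindent{\bf Lemma 3.3.} {\it
(a) For $q\in\Pi_n$ and $0\le\sigma\le1/2$,
$$
\chi(\sigma)|q(-\sigma)|\le\|q\|_S,\qquad\chi(\sigma)\,\sigma|q'(-\sigma)|\le n\|q\|_S.
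$$
(b) Let $P=\sum_ky_{k+1}s_k$, and suppose that $P'$ has $n-1$ zeros in $[0,1]$. For $1\le k\le\nu$ and $\sigma=k/(\nu+k)$,}
$$
|\Delta y_k|\le9\sqrt n\;\chi(\sigma)\,|P(-\sigma)-P(0)|.
$$

\noindent{\bf Proof.} (a) Each $s_k$ is a positive multiple of a product $t^i(1-t)^j$ with $j\le\nu+1$ and $i+j\le n$. Hence $\chi(\sigma)|s_k(-\sigma)|\le s_k(\sigma)$ and $\sigma|s_k'(-\sigma)|\le n|s_k(-\sigma)|$. Now use $\sum_ks_k(\sigma)=1$.

(b) Let $S_k=s_k+\dots+s_n$, so that $P'=\sum_{k=1}^n\Delta y_k\,S_k'$. For $k\le\nu$, the polynomial $S_k$ is divisible by $t^k$, while $1-S_k$ is divisible by $(1-t)^{\nu+1}$ and has degree at most $\nu+k$. Since $\int_0^1S_k'=1$, this forces
$$
S_k'(t)=k\binom{\nu+k}kt^{k-1}(1-t)^\nu.
$$
For $k>\nu$, $S_k'$ is divisible by $t^\nu$. Therefore, for any $P\in\Pi_n$ and $1\le k\le\nu$,
\begin{equation}\label{taylor}
k\binom{\nu+k}k\Delta y_k=\text{the Taylor coefficient of $t^{k-1}$ in }P'(t)(1-t)^{-\nu}.
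\end{equation}

If $\zeta\in[0,1]$, then $\zeta+\xi=\zeta(1+\xi)+(1-\zeta)\xi$ is a nonnegative combination of $1+\xi$ and $\xi$. Applying this to the zeros of $P'$, we find numbers $a_j\ge0$ such that
$$
|P'(-\xi)|(1+\xi)^{-\nu}=\sum_{j=0}^{n-1}a_j\,\xi^j(1+\xi)^{n-1-\nu-j}\qquad(\xi\ge0).
$$
The terms with $j<k$ are polynomials in $\xi$ with nonnegative coefficients, because $n-1-\nu-j\ge n-2\nu\ge0$. The other terms are nonnegative and do not contribute to the coefficient of $\xi^{k-1}$. So \eqref{taylor} gives
\begin{equation}\label{deriv}
|P'(-\xi)|\ge k\binom{\nu+k}k|\Delta y_k|\,\xi^{k-1}(1+\xi)^\nu.
\end{equation}

For $0\le\xi\le\sigma$ we have $\nu\xi\le k$, so the derivative of $\xi^k(1+\xi)^\nu$ is at most $2k\xi^{k-1}(1+\xi)^\nu$. Since $P'$ has constant sign on $(-\infty,0)$, integration of \eqref{deriv} yields
$$
\chi(\sigma)|P(-\sigma)-P(0)|\ge\frac12\cdot\frac{1-\sigma}{1+\sigma}\binom{\nu+k}k\sigma^k(1-\sigma)^\nu\,|\Delta y_k|.
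$$
Finally we use the standard estimate (\cite{MS}, Chapter 10, Lemma 7)
\begin{equation}\label{binom}
\binom Nk\Big(\frac kN\Big)^k\Big(1-\frac kN\Big)^{N-k}\ge\sqrt{\frac N{8k(N-k)}}\ge\frac1{\sqrt{2N}}\qquad(0<k<N)
\end{equation}
with $N=\nu+k\le n$. The claim follows because $(1-\sigma)/(1+\sigma)\ge1/3$ and $6\sqrt2<9$. $\Box$

\medskip
\noindent{\bf Theorem 3.4.} {\it For every node vector $\bt$ and every $b$,}
$$
\Gamma(\bt,b)\le57\sqrt n\,\big(K(\bt,b)+n\|x\|\big).
$$

\noindent{\bf Proof.} Both sides are continuous in $b$, so we may assume that no $\Delta b_l$ vanishes. Let $g$ be a zigzag with $|\Delta g|=|\Delta b|$. Let $P\in\Pi_n$ interpolate $g$ at the nodes, and let $y=A^{-1}g$ be its coefficient vector. By the mean value theorem, $P'$ changes sign $n-1$ times in $(t_1,t_{n+1})$. Thus Lemma 3.3(b) applies to $P$, and $P$ is monotone on $(-\infty,t_1]$.

Fix $z=-\sigma$ with $0\le\sigma\le1/2$, and let $\omega(t)=\prod_i(t-t_i)$. We use Lemma 3.2 with $N=n+1$, $\tau_0=z$, $\tau_i=t_i$ and $q=p$. Here $U_0=-1/\omega(z)$, and the divided difference \eqref{dd} vanishes for $f=P$. Hence
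\begin{align*}
|P(z)-P(0)|\le|P(z)-P(t_1)|&\le|\omega(z)|\sum_{l=1}^n|U_l|\,|\Delta b_l|\\
&\le\pi\,\big|\omega(z)\,[z,t_1,\dots,t_{n+1}](p'\phi)\big|
\end{align*}
for some $1$-Lipschitz function $\phi$.

Write $\phi=2\psi+\lambda$, where $\lambda\in\Pi_1$ agrees with $\phi$ at $0$ and $1$. Then $\psi$ is $1$-Lipschitz on $\mathbb R$ and vanishes at $0$ and $1$. In particular $|\psi(z)|\le\sigma$. The polynomial $p'\lambda\in\Pi_n$ does not contribute to the divided difference.

Let $Q\in\Pi_n$ interpolate $p'\psi$ at the nodes. By definition, $\|Q\|_S\le K(\bt,b)$. The error formula for interpolation gives
$$
\omega(z)\,[z,t_1,\dots,t_{n+1}](p'\psi)=p'(z)\psi(z)-Q(z).
$$
By Lemma 3.3(a) we obtain
$$
\chi(\sigma)|P(-\sigma)-P(0)|\le2\pi\big(n\|x\|+K(\bt,b)\big).
$$
Lemma 3.3(b) now shows that
\begin{equation}\label{dy}
|\Delta y_k|\le18\pi\sqrt n\,\big(K(\bt,b)+n\|x\|\big)
\end{equation}
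for $1\le k\le\nu$.

The substitution $t\mapsto1-t$ reverses the order of the nodes and of the basis. It preserves $K$ and $\|x\|$, and it turns $g$ into a zigzag or the negative of one. So \eqref{dy} also holds for $n+1-\nu\le k\le n$. Every index $i\in\{1,\dots,n+1\}$ equals $k$ or $k+1$ for some $k$ in one of these two ranges. The theorem follows from \eqref{zig} and $18\pi<57$. $\Box$

\section{The algorithm}

The recurrences \eqref{recF} and \eqref{recG} give a solver, provided that the numbers $\alpha_{i,k}$ and $\beta_{i,k}$ are accurate. Computing the vectors $r$ in the order used in Proposition 3.1 would involve cancellation. However, the last of these vectors is known to be $\one$, so they can be computed in the reverse order without subtractions. We denote the resulting solver by $\mathcal D$.

\medskip
\noindent INPUT: A node vector $\bt$ and $b\in\mathbb R^{n+1}$.

\noindent OUTPUT: The solution $x$ of $Ax=b$.

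\begin{itemize}
\item[-] \emph{Step 1:} Compute $\BD(A)$ as in Theorem 2.1.

\item[-] \emph{Step 2:} Compute the $\alpha_{i,k}$ and the $\beta_{i,k}$.
\begin{tabbing}
\quad\=\quad\=\kill
$r=\one$\\
{\tt for} $k=1:n$\\
\>{\tt for} $i=n:-1:k$\\
\>\>$\beta_{i,k}=\widetilde m_{i+1,k}\,r_{i+1}$;\quad $r_i=r_i+\beta_{i,k}$\\
\>{\tt end}\\
{\tt end}\\
$r=Dr$\\
{\tt for} $k=n:-1:1$\\
\>{\tt for} $i=k:n$\\
\>\>$\alpha_{i,k}=m_{i+1,k}\,r_i$;\quad $r_{i+1}=r_{i+1}+\alpha_{i,k}$\\
\>{\tt end}\\
{\tt end}
\end{tabbing}

\item[-] \emph{Step 3:} Compute the solution.
\begin{tabbing}
\quad\=\quad\=\kill
$d=\Delta b$;\quad $c=0$\\
{\tt for} $k=1:n$\\
\>{\tt for} $i=n:-1:k$\\
\>\>$c_{i+1}=c_{i+1}-m_{i+1,k}\,c_i+\alpha_{i,k}\,d_i$\\
\>{\tt end}\\
{\tt end}\\
$c=D^{-1}c$\\
{\tt for} $k=n:-1:1$\\
\>{\tt for} $i=k:n$\\
\>\>$c_i=c_i-\widetilde m_{i+1,k}\,c_{i+1}-\beta_{i,k}\,d_i$\\
\>{\tt end}\\
{\tt end}\\
$x=b+c$
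\end{tabbing}
\end{itemize}

\noindent{\bf Theorem 4.1.} {\it The algorithm $\mathcal D$ is a solver, and it uses $O(n^2)$ operations. There is an absolute constant $C$ such that, if $n^2u\le1$, its output satisfies
$$
|\widehat x-x|\le u|x|+Cn^2u\,|W||\Delta b|.
$$
In particular, $\err_{\mathcal D}(\bt,b)\le u\|x\|+Cn^2u\,\Gamma(\bt,b)$.}

\medskip
\noindent{\bf Proof.} Step 2 applies $G_1^{-1},\dots,G_n^{-1},D,F_n^{-1},\dots,F_1^{-1}$ to $\one$ by substitution. So it produces the vectors $r$ of Proposition 3.1, and with them the $\alpha_{i,k}$ and the $\beta_{i,k}$. Step 3 carries out \eqref{recF} and \eqref{recG}. This proves correctness, and the operation count is clear.

By Theorem 2.1 there is an $\eta=O(nu)$ with the following property: each rounding factor $1+\delta$, and each quotient of a computed entry of $\BD(A)$ by the exact one, lies between $e^{-\eta}$ and $e^\eta$. Let us say that a quantity \emph{carries $N$ errors} if it equals its exact value times a factor between $e^{-N\eta}$ and $e^{N\eta}$. Errors add in products and quotients, and a sum of positive numbers carries no more errors than the worse of its terms. Each rounding adds one error.

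Consider Step 2. By induction on $k$ and on decreasing $i$, after $k$ passes of the first outer loop $r_i$ carries at most $k+3(n+1-i)\le4n$ errors. In the same way, after $j$ passes of the second outer loop it carries at most $4n+2+j+3(i-1)$ errors. These inductions also show that each $\alpha_{i,k}$ and each $\beta_{i,k}$ carries at most $8n+2$ errors.

Now expand the final $c_i$ of Step 3 into terms, as in Proposition 3.1. Each term contains one $d_l$, which carries one error, and exactly one of the numbers $\alpha_{l,k}$, $\beta_{l,k}$. In each of the $2n$ passes it acquires at most four more errors, from a multiplier, a product and two additions. The division by a pivot adds two. So each term carries at most $16n+5$ errors.

All the terms contributing to $W_{i,l}$ have the same sign. Hence the moduli of the exact terms add up to $(|W||\Delta b|)_i$. Including the last addition, we obtain
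$$
|\widehat x-x|\le u|x|+\big(e^{(16n+6)\eta}-1\big)|W||\Delta b|.\qquad\Box
$$

By \eqref{classical}, this bound is never worse in order of magnitude than the usual bound $O(n^2u)|A^{-1}||b|$. It can also be evaluated cheaply. If Step 3 is run with $d_l=(-1)^{l+1}|\Delta b_l|$, no cancellation occurs in $c$, and $\Gamma(\bt,b)=\|c\|$ is obtained to high relative accuracy.

\section{Limits of accuracy for SB--Vandermonde systems}

\subsection{A lower bound for each system}

We call $b$ \emph{scaled} if none of its entries satisfies $0<|b_i|<1$. Every vector becomes scaled after multiplication by a power of $2$, which changes neither $\Gamma/\|x\|$ nor $K/\|x\|$. The purpose of this condition is to keep the data apart from the nodes. For instance, a solver could test whether $b=\bt$, and in that case return the known coefficients of the polynomial $t$.

Given $\psi\in\mathcal L$, extend it to an odd function on $\mathbb R$ which vanishes outside $[-1,1]$. Put
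$$
\epsilon=u/4,\qquad\Phi(v)=v+\epsilon\psi(v),\qquad\Psi=\Phi^{-1}.
$$
Both maps are odd increasing bijections of $\mathbb R$. They fix $0$ and every $v$ with $|v|\ge1$. We apply them to vectors entrywise.

\medskip
\noindent{\bf Lemma 5.1.} {\it Let $b$ be scaled, and let $x'$ be the exact solution for the node vector $\Phi(\bt)$ and the right-hand side $b$. For every solver there are admissible rounding errors for which its output on the input $(\bt,b)$ is $\Psi(x')$.}

\medskip
\noindent{\bf Proof.} Run the solver without rounding errors on $(\Phi(\bt),b)$, and replace every number $v$ occurring in this run by $\Psi(v)$. The input becomes $(\bt,b)$ and the output becomes $\Psi(x')$. Integer constants, changes of sign and the results of comparisons are preserved. We must check that each of the other operations now has a relative error of at most $u$.

All difference quotients of $\Psi$, and their reciprocals, lie in the interval $J=[1-\epsilon,(1-\epsilon)^{-1}]$. This includes $\theta(v)=\Psi(v)/v$ for $v\ne0$.

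An operation whose result is $0$ remains exact. If $v=v_1-v_2\ne0$, then
$$
\frac{\Psi(v)}{\Psi(v_1)-\Psi(v_2)}=\theta(v)\,\frac{v_1-v_2}{\Psi(v_1)-\Psi(v_2)}.
$$
Sums reduce to differences because $\Psi$ is odd. For $v=v_1v_2$, $v=v_1/v_2$, $v=\sqrt{v_1}$ and a constant $v$, the corresponding factors are
$$
\frac{\theta(v)}{\theta(v_1)\theta(v_2)},\qquad\frac{\theta(v)\theta(v_2)}{\theta(v_1)},\qquad\frac{\theta(v)}{\sqrt{\theta(v_1)}},\qquad\theta(v).
$$
In all cases $1+\delta$ is a product of at most three numbers in $J$. Since $u\le1/3$, we have $(1-\epsilon)^3\ge1-u$ and $(1-\epsilon)^{-3}\le(1-3u/4)^{-1}\le1+u$. $\Box$

\medskip
\noindent{\bf Theorem 5.2.} {\it For every solver $\mathcal A$, every node vector $\bt$ and every scaled $b$,
\begin{align*}
\err_{\mathcal A}(\bt,b)&\ge\frac u4\big(K(\bt,b)-\|x\|\big)-O(u^2)\\
&\ge u\Big(\frac{\Gamma(\bt,b)}{228\sqrt n}-\frac{n+1}4\|x\|\Big)-O(u^2)
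\end{align*}
as $u\to0$. Consequently, with an absolute constant $C'$,}
$$
\err_{\mathcal D}(\bt,b)\le C'n^{5/2}\big(\err_{\mathcal A}(\bt,b)+nu\|x\|\big)+O(u^2).
$$

\noindent{\bf Proof.} Choose $\psi\in\mathcal L$ attaining the maximum in $K(\bt,b)$. Differentiating the interpolation conditions with respect to $\epsilon$ gives
$$
x'=x-\epsilon A^{-1}\big(p'(t_i)\psi(t_i)\big)_i+O(\epsilon^2).
$$
Moreover, $|\Psi(v)-v|\le\epsilon|v|/(1-\epsilon)$ for all $v$. Hence
$$
\|\Psi(x')-x\|\ge\epsilon\big(K(\bt,b)-\|x\|\big)-O(\epsilon^2),
$$
and the first inequality follows from Lemma 5.1. The second one follows from Theorem 3.4, and the last one from Theorem 4.1. $\Box$

\medskip
\noindent{\bf Remark.} Theorems 3.4, 4.1 and 5.2 also hold for Bernstein-Vandermonde matrices, with $\BD(A)$ taken from \cite{MM07}. Only Lemma 3.3 has to be changed. Take $\chi(\sigma)=(1+2\sigma)^{-n}$ and allow all $\sigma\ge0$. Part (a) holds because the moduli of the Bernstein polynomials at $-\sigma$ add up to $(1+2\sigma)^n$. In part (b) we have $S_k'=k\binom nkt^{k-1}(1-t)^{n-k}$ for all $k$, so \eqref{deriv} becomes
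$$
|P'(-\xi)|\ge k\binom nk|\Delta y_k|\,\xi^{k-1}(1+\xi)^{n-k}.
$$
One integrates this up to $\sigma=k/(n-2k)$, letting $\sigma\to\infty$ if $k=n/2$, and uses \eqref{binom} with $N=n$.

\subsection{Clustered nodes}

We first check that the dependence on $|A^{-1}||b|$ in the usual bound for $\mathrm{MM}$ cannot be removed by a better analysis.

\medskip
\noindent{\bf Proposition 5.3.} {\it For every node vector $\bt$ and every $b$,}
$$
\err_{\mathrm{MM}}(\bt,b)\ge\frac u2\,\big\|\,|A^{-1}||b|\,\big\|-O(u^2).
$$

\noindent{\bf Proof.} Let all operations be exact, except those in $y=F_1b$ and the division by $p_{1,1}$. To first order, the two roundings in $y_{i+1}=b_{i+1}-m_{i+1,1}b_i$ can produce an error of either sign with modulus
$$
u\big(m_{i+1,1}|b_i|+|y_{i+1}|\big)\ge\frac u2\big(m_{i+1,1}|b_i|+|b_{i+1}|\big).
$$
The entry $y_1=b_1$ is neither used nor changed by $F_2,\dots,F_n$. So the rounding in the division by $p_{1,1}$ can act as an error $\pm u|b_1|$ in $y_1$.

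Choose these errors with alternating signs. The matrix $Z=G_1\cdots G_nD^{-1}F_n\cdots F_2$ has a checkerboard sign pattern. To first order, therefore, $|\widehat x-x|\ge\frac u2|Z||F_1||b|\ge\frac u2|A^{-1}||b|$. $\Box$

\medskip
Fix $n$ and a nonempty set $\mathcal T$ of node vectors. We say that a solver $\mathcal A$ is \emph{uniformly accurate} on $\mathcal T$ if
$$
\sup_{\bt\in\mathcal T}\ \sup_{b\ne0}\ \limsup_{u\to0}\frac{\err_{\mathcal A}(\bt,b)}{u\|x\|}<\infty.
$$
For $j=1,2$ let $\mu_j=\inf_{\bt\in\mathcal T}\min_i(t_{i+j}-t_i)$.

\medskip
\noindent{\bf Theorem 5.4.} {\it
(a) If $\mu_1=0$, then $\mathrm{MM}$ is not uniformly accurate on $\mathcal T$.

(b) If $\mu_2>0$, then $\mathcal D$ is uniformly accurate on $\mathcal T$.

(c) If $\mu_2=0$, then no solver is uniformly accurate on $\mathcal T$.}

\medskip
\noindent{\bf Proof.} Since $n$ is fixed, the first two derivatives of any $q\in\Pi_n$ are bounded on $[0,1]$ by a constant times $\|q\|_S$.

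(a) The derivative of the interpolant of the values $(-1)^i$ has modulus $2/(t_{i+1}-t_i)$ somewhere in $(t_i,t_{i+1})$. So $\|A^{-1}\|$ is unbounded on $\mathcal T$. Apply Proposition 5.3 with $b=x=\one$.

(b) Let $P$ interpolate the zigzag $g$ with $g_1=0$ and $|\Delta g|=|\Delta b|$. Its divided differences at two consecutive nodes have the same moduli as those of $p$, so they are $O(\|x\|)$. In the rest of the table of divided differences, all denominators are at least $\mu_2$. Newton's formula gives $\|P\|_S\le C(n,\mu_2)\|x\|$. By \eqref{zig} we have $\Gamma(\bt,b)\le2\|P\|_S$, and Theorem 4.1 applies.

(c) Take $b=\one+\bt$. This vector is scaled, and $p(t)=1+t$, so $x$ does not depend on $\bt$. The function $\psi(t)=\max\{0,\min\{t-t_i,\,t_{i+2}-t\}\}$ belongs to $\mathcal L$. Its interpolant $Q$ satisfies
$$
\big|[t_i,t_{i+1},t_{i+2}]Q\big|=\frac1{\max\{t_{i+1}-t_i,\,t_{i+2}-t_{i+1}\}}\ge\frac1{t_{i+2}-t_i}.
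$$
Hence $K(\bt,b)\ge\|Q\|_S$ is unbounded on $\mathcal T$, and Theorem 5.2 applies. $\Box$

\subsection{The best nodes}

Let $R(\sigma)=(\sqrt\sigma+\sqrt{1+\sigma})^2$, so that the Chebyshev polynomials satisfy $T_n(1+2\sigma)=(R(\sigma)^n+R(\sigma)^{-n})/2$. Define
$$
\rho=\max_{0\le\sigma\le1/2}R(\sigma)\sqrt{\frac{1-\sigma}{1+\sigma}}.
$$
The logarithmic derivative of this function is $(\sigma(1+\sigma))^{-1/2}-(1-\sigma^2)^{-1}$. It is decreasing, and it vanishes when $\sigma^3-\sigma^2-2\sigma+1=0$. So the maximum is attained at $\sigma_*=2\cos(3\pi/7)=0.44504\ldots$, and
$$
R(\sigma_*)=3.4939\ldots,\qquad\frac{1-\sigma_*}{1+\sigma_*}=0.38404\ldots,\qquad\rho=2.1652\ldots
$$
Since $n/2\le\nu+1\le n/2+1$, we have
\begin{equation}\label{rho}
\chi(\sigma)R(\sigma)^n\le\rho^n\quad(0\le\sigma\le\tfrac12),\qquad\chi(\sigma_*)R(\sigma_*)^n\ge0.384\,\rho^n.
\end{equation}

The following lower bound has no $O(u^2)$ term, and its data lie on a straight line to working precision.

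\medskip
\noindent{\bf Theorem 5.5.} {\it
(a) For every node vector $\bt$ we have $\kappa_\infty(A)\ge\rho^n/6$. Moreover, there is a $b$ with $|b_i-(1+t_i)|\le u/8$ for all $i$ such that every solver $\mathcal A$ satisfies
$$
\frac{\err_{\mathcal A}(\bt,b)}{\|x\|}\ge\frac{u\rho^n}{400n+u\rho^n}.
$$
(b) If the nodes are the zeros of $T_{n+1}(1-2t)$, then
$$
\kappa_\infty(A)\le9\sqrt n\,\Big(1+\frac2\pi\log(n+1)\Big)\rho^n.
$$
For these nodes and $n^2u\le1$, we have $\err_{\mathcal D}(\bt,b)=O(n^{5/2}\log n)\,u\rho^n\|x\|$ for all $b$.}

\medskip
\noindent{\bf Proof.} (a) As in \cite{LYCHE}, we test with Chebyshev polynomials. The values of $T_n(1-2t)$ at the nodes have modulus at most $1$. By Lemma 3.3(a) and \eqref{rho},
$$
\|A^{-1}\|\ge\|T_n(1-2t)\|_S\ge0.192\,\rho^n\ge\rho^n/6.
$$

Now let
$$
\psi(t)=\frac{T_n(1-2t)-T_{n-2}(1-2t)}{8n}.
$$
The identity $(T_n-T_{n-2})(\cos\vartheta)=-2\sin\vartheta\sin(n-1)\vartheta$ shows that $T_n-T_{n-2}$ vanishes at $\pm1$, and that its derivative is bounded by $4(n-1)$ on $[-1,1]$. So the restriction of $\psi$ to $[0,1]$ belongs to $\mathcal L$. With $R=R(\sigma_*)$,
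$$
(T_n-T_{n-2})(1+2\sigma_*)=\tfrac12(R-R^{-1})(R^{n-1}-R^{1-n})\ge\tfrac12(1-R^{-2})^2R^n\ge0.42R^n.
$$
Lemma 3.3(a) and \eqref{rho} then give $\|\psi\|_S\ge\rho^n/(50n)$ for the polynomial $\psi$.

Take $b_i=1+t_i+\epsilon\psi(t_i)=1+\Phi(t_i)$. This vector is scaled, and $|\epsilon\psi(t_i)|\le u/8$. The exact solution $x$ is the coefficient vector of $1+t+\epsilon\psi(t)$, while the vector $x'$ of Lemma 5.1 is the coefficient vector of $1+t$.

By \eqref{taylor}, the coefficient of $s_k$ in the polynomial $t$ is $k/(\nu+k)$ for $0\le k\le\nu$. By symmetry, that of $s_{n-k}$ is $1-k/(\nu+k)$. So the entries of $x'$ lie in $[1,2]$, and $\Psi(x')=x'$.

By Lemma 5.1, every solver can return $x'$. Its error is then $E=\epsilon\|\psi\|_S\ge u\rho^n/(200n)$, while $\|x\|\le2+E$. The claim follows because $E/(2+E)$ increases with $E$.

(b) Let $P$ interpolate the values $(-1)^i$, and let $y$ be its coefficient vector. The sign pattern of $A^{-1}$ shows that $\|y\|=\|A^{-1}\|$ and that $|\Delta y_k|=|y_k|+|y_{k+1}|$.

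We use two classical facts \cite{RIV}. The Lebesgue constant of these nodes is at most $\Lambda=1+\frac2\pi\log(n+1)$. A polynomial in $\Pi_n$ which is bounded by $\Lambda$ on $[0,1]$ has modulus at most $\Lambda T_n(1+2\sigma)$ at $-\sigma$. Since $P$ has $n$ zeros in $(0,1)$, it follows that
$$
|P(-\sigma)-P(0)|\le|P(-\sigma)|\le\Lambda R(\sigma)^n.
$$
Lemma 3.3(b) and \eqref{rho} give $|y_i|\le9\sqrt n\,\Lambda\rho^n$ for $i\le\nu+1$, and by symmetry for all $i$. This proves the bound for $\kappa_\infty(A)$.

Finally, \eqref{classical} and $\|b\|\le\|x\|$ give $\Gamma(\bt,b)\le\kappa_\infty(A)\|x\|$. The last assertion follows from Theorem 4.1. $\Box$

\medskip
Suppose that both the nodes and the solver may be chosen freely. By Theorem 5.5, the precision which is necessary and sufficient to guarantee a relative error of at most $1/2$ for every right-hand side is
$$
\log_2(1/u)=n\log_2\rho+O(\log n),\qquad\log_2\rho=1.1145\ldots
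$$

\section{An example}

The following example is worked out analytically. It compares worst-case errors in the model of Section 2, and it is not a floating-point experiment.

\medskip
\noindent{\bf Example 6.1.} Consider Ball's cubic basis $(1-t)^2$, $2t(1-t)^2$, $2t^2(1-t)$, $t^2$, with the nodes
$$
\tfrac14<\tfrac14+h<\tfrac34-h<\tfrac34
$$
and the data $b_i=1+t_i$. The solution is $x=(1,\frac32,\frac32,2)^T$ for every $h\in(0,\frac14)$.

A cubic $q$ with coefficient vector $y$ has
$$
q'(t)=2(1-t)\Delta y_1+6t(1-t)\Delta y_2+2t\,\Delta y_3,
$$
so $|q'|\le7\|q\|_S$ on $[0,1]$. Interpolating the values $(-1)^i$, we find $\|A^{-1}\|\ge2/(7h)$. Proposition 5.3 gives
$$
\err_{\mathrm{MM}}(\bt,b)\ge\frac u{7h}-O(u^2).
$$

On the other hand, $g=(\frac14-2h,\ \frac14-h,\ h-\frac14,\ 2h-\frac14)^T$ is a zigzag with $|\Delta g|=|\Delta b|$. As $h\to0$, its interpolant tends to the cubic with values $\frac14$ and $-\frac14$ at the points $\frac14$ and $\frac34$, and with slope $1$ at both. The coefficient vector of this cubic is $(-1,4,-4,1)^T$. Hence
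$$
|W||\Delta b|=|A^{-1}g-g|\longrightarrow\big(\tfrac54,\tfrac{15}4,\tfrac{15}4,\tfrac54\big)^T,\qquad\Gamma(\bt,b)\longrightarrow\tfrac{15}4.
$$
By Theorem 4.1, the error of $\mathcal D$ remains $O(u)$ as $h\to0$. Both solvers use the same $\BD(A)$, so the difference comes entirely from the way in which the factors are applied to the data.

\end{document}
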